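\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{col}{Corollary}
\newtheorem{pro}{Problem}
\newtheorem{mydef}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{eg}{Example}
\DeclareMathOperator{\sz}{sz}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Out}{Out}

\title{Fair Top-$k$ Selection Below the Upper Bound Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair top-$k$ selection asks for a linear scoring function on $d$ attributes whose $k$ best candidates, out of $n$, meet given quotas for the protected groups. For small $k$, the fastest known algorithm visits every possible top-$k$ subset. It takes $\tilde O(n^{\lfloor d/2\rfloor})$ time, the worst-case size of a convex hull. We show that this exponent can be lowered for every $d\ge 6$, and also for $d=4$. For $O(\log n)$-bit inputs, a constant number of groups and $k\le n^{\varepsilon}$, we give a randomized algorithm with run time $O(n^{\lfloor d/2\rfloor-\varepsilon})$. It allows arbitrary ties and exactly minimizes either the weight difference or the utility loss. It also detects degenerate facets of a convex hull within the same bound. The main ingredient is a structure theorem: a shallow level of nearly maximum complexity must behave locally like a product. The constant $\varepsilon>0$ comes from a compactness argument and is not explicit.
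\end{abstract}

\section{Introduction}
Many decisions come down to scoring $n$ candidates by a weighted sum of their attributes and keeping the best $k$. The outcome can under-represent a protected group. One remedy is to choose the weights so that the top-$k$ subset meets proportional quotas, while every candidate is still judged by the same rule~\cite{asudeh,liu,cai25,cai26}.

\begin{eg}
A foundation awards $50$ fellowships on the basis of six numerical attributes. It wants at least $20$ women and at least $10$ first-generation students among the winners. Equal weights miss these quotas, so it asks for the nearest weights that meet them, or for confirmation that none exist. As the weights vary, the number of different sets of winners can grow like $n^3$.
\end{eg}

Cai~\cite{cai25} observed that a small $k$ makes the problem easier, and later extended this ``Small $k$ Opportunity'' to several protected groups and two disparity objectives~\cite{cai26}. For polylogarithmic $k$, the run time is near-linear when $d\le 3$ and $\tilde O(n^{\lfloor d/2\rfloor})$ when $d\ge4$. No algorithm that lists the top-$k$ subsets can improve this exponent. However, we only want one subset, and the lower bounds in those papers require either a large $k$ or logarithmically many groups. They leave open whether the listing is necessary.

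\subsection{Our contributions}
We show that it is not. Below, $n_p$ is the number of protected groups, and $l$ is the number of inequalities that describe the allowed weights.

\begin{thm}\label{thm:main}
Fix $d\ge4$ with $d\ne5$, and fix $n_p$ and $C$. There is an $\varepsilon>0$ such that Fair Top-$k$ Selection, with $k,l\le n^{\varepsilon}$ and input numbers of at most $C\log n$ bits, can be solved with high probability in $O(n^{\lfloor d/2\rfloor-\varepsilon})$ time. This holds with arbitrary ties and for both disparity objectives of~\cite{cai26}.
\end{thm}

\begin{col}\label{col:hull}
For the same $d$ and $C$, there is an $\varepsilon>0$ such that, given $n$ points in $\mathbb Z^d$ with $C\log n$-bit coordinates, one can decide with high probability in $O(n^{\lfloor d/2\rfloor-\varepsilon})$ time whether $d+1$ of them lie on a supporting hyperplane of their convex hull.
\end{col}

Let $m=\lfloor d/2\rfloor$ throughout. Random sampling divides the problem into about $r^m$ subproblems of size $n/r$. If there are polynomially fewer, we are done. Otherwise we prove that the list of a typical subproblem splits into two parts, each shared with polynomially many other subproblems. One part is then stored in a data structure, and only the other is enumerated (Section~\ref{sec:alg}).

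The split exists because of a dimension count (Section~\ref{sec:structure}). Near a typical point of the level, the nearly tight constraints are tangent to $m$ independent directions, so they span at most $d-m$ dimensions. If they cannot be split, they span at least $m+2$ dimensions when $m\ge3$, and at least three when $m=2$. These bounds are compatible only for $d=5$.

\subsection{Related work}
The search for fair linear scoring functions was introduced by Asudeh et al.~\cite{asudeh}; see also~\cite{liu}. The closest work is~\cite{cai25,cai26}, whose formulation we adopt. Its run time reflects the Upper Bound Theorem~\cite{mcmullen} and the extension of that theorem to shallow levels~\cite{cs}. We know of no earlier improvement of the exponent for polylogarithmic $k$. The $n^{k-o(1)}$ conditional lower bound of~\cite{cai26} uses $\Theta(\log n)$ groups and does not apply here.

Convex hulls can be constructed in $O(n^m)$ time for $d\ge4$~\cite{chazelle}. Erickson~\cite{erickson} proved that detecting a degenerate facet takes $\Omega(n^{\lceil d/2\rceil-1})$ sidedness queries, which matches this bound in odd dimensions. Corollary~\ref{col:hull} has a smaller exponent for every odd $d\ge7$. There is no conflict, since we use other primitives and bounded precision. Our method is unrelated to the algebraic techniques that recently refuted the 3SUM hypothesis~\cite{av}.

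We borrow several tools. The subdivisions are variants of shallow cuttings~\cite{matousek}, built from Macbeath regions and nets in the Hilbert geometry as in~\cite{am}. The limit argument uses Hrushovski's coarse dimension~\cite{hrushovski}, in the manner of Bays and Breuillard~\cite{bb}. Lemma~\ref{lem:rank} is inspired by the classical fact that boundary points of a convex body with large normal cones form a set of small dimension~\cite{ak}.

\section{Preliminaries and problem definition}
Each candidate $c$ has a point $p(c)\in\mathbb R^d$ and a \emph{profile}, the set of protected groups containing it. A weight vector $w$ is non-negative with $\|w\|_1=1$. A $k$-set $\tau$ is a \emph{top-$k$ subset} of $w$ if $w\cdot p(c)\ge w\cdot p(c')$ for all $c\in\tau$ and $c'\notin\tau$.

\begin{pro}[Fair Top-$k$ Selection~\cite{cai26}]
The input consists of the candidates, $k$, lower and upper quotas for each protected group, a set $V$ of weight vectors given by $l$ inequalities, and a reference vector $w^o$. Find $w\in V$ and a top-$k$ subset $\tau$ of $w$ that meets all quotas. Either minimize $\|w-w^o\|_1$ (the $w$ difference) or maximize $\sum_{c\in\tau}w^o\cdot p(c)$ (which minimizes the utility loss).
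\end{pro}

An object is \emph{short} if its coordinates are rationals of $O(\log n)$ bits. The constant in this bound may grow in each of a constant number of steps. We write $\tilde O$ to hide polylogarithmic factors in $n$.

\begin{pro}[Shallow Search]
The input is a multiset $H$ of $n$ short affine functions on $\mathbb R^d$, each with a profile and a value, together with $k$, the quotas, and a bounded polytope $\Omega$ given by $l$ short inequalities. Find $x\in\Omega$ and a $k$-set $\tau\subseteq H$ of maximum total value that meets the quotas, subject to $h(x)\le0$ for $h\in\tau$ and $h(x)\ge0$ for $h\notin\tau$.
\end{pro}

It suffices to solve Shallow Search. Indeed, let $x$ consist of $w_1,\dots,w_{d-1}$ and a cut-off $x_d$, and put $h_c(x)=x_d-w\cdot p(c)$. This handles the utility loss. The optimal $w$ difference is the value of a linear program in fixed dimension, so it is short. It can be found by $O(\log n)$ feasibility tests, each adding $2^d$ inequalities to $\Omega$.

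If the instance is feasible, we fix a short optimal point $x^*$, namely a vertex of the region in which an optimal $\tau$ is valid. Our algorithms only output valid solutions, so the analysis need only follow $x^*$. We also fix a short simplex $\Delta_0$ with $\Omega$ in its interior.

\paragraph{Sampling.} The functions in $H$ have $n^{O(1)}$ sign vectors. Suppose each is sampled independently with probability $\pi$. By a union bound, with high probability, only $O(\pi^{-1}\log n)$ functions are non-positive at any point where all sampled functions are positive. The same holds with ``negative'' and ``non-negative''.

\paragraph{Macbeath regions.} Let $R$ be a finite set of affine functions such that $P_R=\{x:h(x)>0\text{ for all }h\in R\}$ is bounded. For $x,y\in P_R$ define
\[
\dist_R(x,y)=\max_{h\in R}\Big|\ln\frac{h(x)}{h(y)}\Big|,\qquad
\|z\|_{R,x}=\max_{h\in R}\frac{|h(x+z)-h(x)|}{h(x)},
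\]
and let $M_R(x,\mu)=\{x+z:\|z\|_{R,x}\le\mu\}$. This ball lies in $P_R$ if $\mu<1$, and it shrinks as $R$ grows.

Put $\lambda=1/\log n$. At distance $O(\lambda)$, the metric and the norms at the two points agree up to a factor $1+O(\lambda)$. By comparing volumes, a set of diameter $O(\lambda)$ contains $O(1)$ points at pairwise distances above $\lambda$.

Let $Q_R(x)$ be a polytope with $O(1)$ vertices such that $M_R(x,\frac12)\subseteq Q_R(x)\subseteq M_R(x,\frac34)$. To construct it, make the ball round by an affine map and use a grid of constant mesh. It is short if $R$ and $x$ are.

\begin{lem}\label{lem:cover}
For short $R$, in $(|R|\log n)^{O(1)}$ time one can compute $\tilde O(|R|^m)$ short points of $P_R$ such that every short point of $P_R$, for any prescribed constant in ``short'', is within distance $\lambda$ of one of them.
\end{lem}
\begin{proof}
By the Upper Bound Theorem, the bottom-vertex triangulation of the closure of $P_R$ has $O(|R|^m)$ simplices. Write a short point $x\in P_R$ as a convex combination of the vertices of one simplex. Every $h\in R$ is at least $n^{-O(1)}$ at $x$ and lies in $[0,n^{O(1)}]$ at the vertices. Replace coefficients below a small enough $n^{-O(1)}$ by zero, keep the leading $O(\log\log n)$ bits of the others, and renormalize. Each $\ln h(x)$ changes by at most $\lambda$. There are only $\tilde O(1)$ possible outcomes per simplex.
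\end{proof}

\section{Searching without listing}\label{sec:alg}
Let $K=n^\alpha$ and assume $k,l\le n^\eta$, where $0<\eta<\alpha$ are small constants chosen at the end.

\subsection{The case of many ties}
\begin{lem}\label{lem:ties}
After near-linear preprocessing, if more than $2K$ functions vanish at $x^*$, an optimal solution can be found with constant probability in $n^{m-\alpha+O(\eta)}$ time.
\end{lem}
\begin{proof}
Among functions that have the same profile and are positive multiples of each other, keep only the $k+1$ most valuable. This does not change the optimum. Each hyperplane now comes from $O(k)$ functions.

A subproblem is a relatively open simplex with the list of functions that take both signs on it. It also stores the functions negative on it, and is discarded if there are more than $k$. For each profile, it stores the $k$ most valuable functions that vanish on it. We start from the interior of $\Delta_0$.

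Perform rounds $j=1,2,\dots$ while $n^{1-j\eta}\ge2k$. In round $j$, sample each list at rate $n^{j\eta-1}$, and triangulate the part of the simplex where the sample is non-negative. A simplex of dimension $e$ gets $\tilde O(n^{\eta\lfloor e/2\rfloor})$ children, with lists of size $\tilde O(n^{1-j\eta})$. At most $k$ functions are negative at $x^*$, so it survives each round with probability at least $1/2$. Each leaf is solved by brute force in $n^{O(\eta)}$ time.

Once the lists have size at most $K$, more than $K$ functions vanish on the whole simplex containing $x^*$. They define at least two distinct hyperplanes. From that round on, we may therefore discard all simplices of dimension above $d-2$. The total time is $(n/K)^mK^{m-1}n^{O(\eta)}$.
\end{proof}

From now on, we assume that at most $3K$ functions are non-positive at $x^*$.

\subsection{Subproblems that share a list}
\begin{lem}\label{lem:share}
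There is a constant $D=D(d)$ with the following property. Let $S,T_1,\dots,T_\beta\subseteq H$, with $S$ disjoint from each $T_i$. Let $Z_i$ be a short polytope on which all functions outside $S\cup T_i$ are positive. Suppose that $|T_i|$ and the number of facets of $Z_i$ are at most $N$, and that $|S|\le\Lambda N$ with $\Lambda\ge1$. If $x^*$ is interior to some $Z_i$, an optimal solution can be found with constant probability in $(\beta+\Lambda^D)N^mK^{O(1)}$ time.
\end{lem}
\begin{proof}
Add the facet inequalities of $Z_i$ to $T_i$ as hard constraints. We maintain \emph{outer cells}, each listing the members of $S$ that are not positive throughout it. For each $i$ we maintain \emph{inner cells} with the analogous lists from $T_i$. Every inner cell points to an outer cell containing it. Initially all cells equal $\Delta_0$.

Perform rounds $j=1,2,\dots$ while $N/K^j\ge6K$. For an outer cell, let $R$ consist of its facets and a sample of its list at rate $K^j/(\Lambda N)$. For an inner cell pointing to it, let $R'$ consist of $R$, its own facets, and a sample of its list at rate $K^j/N$. Apply Lemma~\ref{lem:cover} to $R'$. For each resulting point $x'$, create an inner child by shrinking $Q_{R'}(x')$ tenfold about $x'$. Apply the lemma to $R$, with enough precision to cover all these $x'$, and create the outer children $Q_R(x)$.

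If $\dist_R(x,x')\le\lambda$, the inner child lies in $M_R(x',\frac3{40})\subseteq Q_R(x)$. So pointers can be set in $K^{O(1)}$ time per child, without reading the outer list. With probability at least $1/2$, the samples for the cells containing $x^*$ are positive at $x^*$. In that case $x^*$ is interior to an inner child.

Each cell has $\tilde O(K^m)$ children. We end with $\tilde O(N^m)$ outer cells with lists of size $\tilde O(\Lambda K^2)$, and $\tilde O(\beta N^m)$ inner cells with lists of size $\tilde O(K^2)$. Subdivide each inner cell into $K^{O(1)}$ relatively open simplices on which its list and the inequalities of $\Omega$ have constant signs. Discard those that violate $\Omega$ or a hard constraint.

For each remaining simplex we need a table for the outer list. For every size and vector of group counts, the table gives the best value of a subset of that list that is valid at some point of the simplex. It has $k^{O(1)}$ entries and can be combined with the inner list by dynamic programming.

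The table depends only on which sign vectors the outer list attains on the simplex. If the vertices are $y_0,\dots,y_e$, these are determined by the signs of all minors of the matrix $(h(y_a))_{h,a}$. The minors are $(\Lambda K)^{O(1)}$ polynomials of bounded degree in the coordinates of the $y_a$. After linearization, finding their signs is point location among hyperplanes in fixed dimension. This takes polynomial preprocessing time and logarithmic query time~\cite{dl}. We compute the table of a face by brute force when the first query reaches it. The cost is $\Lambda^DK^{O(1)}$ per outer cell and $K^{O(1)}$ per inner cell. Finally, we solve the winning simplex directly.
\end{proof}

\subsection{Finding shared lists}
Let $r=2^{\lfloor\gamma\log_2n\rfloor}$ for a small constant $\gamma=\gamma(d)$. Give each function an independent uniform number in $[0,1]$. For $0\le i\le\log_2r$, let $R_i$ consist of the facets of $\Delta_0$ and the functions whose number is at most $2^i/n$. Apply Lemma~\ref{lem:cover} to the largest $R_i$, and keep a maximal subset of the points at pairwise distances above $\lambda$. We call these points \emph{atoms}.

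For $R\supseteq R_0$, the \emph{$R$-net} is a maximal set of atoms in $P_R$ at pairwise $R$-distances above $\lambda$. Each atom in $P_R$ is assigned an \emph{owner} in the net within distance $\lambda$. A net point $x$ remembers its $R$. Let $\Out(x)$ be the set of functions in $H$ that are non-positive somewhere on $Q_R(x)$. Define $\In(x)$ in the same way from $M_R(x,\frac1{20})$.

By Chernoff bounds over the sign vectors, with high probability all $i\le i'$ and all points $x$ of the $R_i$-net satisfy
\begin{equation}\label{eq:good}
|R_i|=\tilde O(2^i),\qquad|\Out(x)|=\tilde O(n/2^i),\qquad|R_{i'}\cap\Out(x)|=\tilde O(2^{i'-i}).
\end{equation}
We assume this from now on.

\begin{lem}\label{lem:count}
\textnormal{(a)} If $R\subseteq R'$, atoms with the same $R'$-owner have $O(1)$ different $R$-owners.
\textnormal{(b)} If $R_i\subseteq R\subseteq R_i\cup H$, atoms with $R_i$-owner $x$ have $\tilde O((1+|R\cap\Out(x)|)^m)$ different $R$-owners.
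\end{lem}
\begin{proof}
Part (a) follows from $\dist_R\le\dist_{R'}$. For (b), let $R''$ consist of $R\cap\Out(x)$ and the facets of $Q_{R_i}(x)$. By Farkas' lemma, every other member of $R$ is a non-negative combination of these facet functions. Hence $\dist_R\le\dist_{R''}$, and we apply Lemma~\ref{lem:cover} to $R''$.
\end{proof}

\begin{mydef}
Let $\mathcal A$ be a set of atoms. Choose $i_0\le i$, a point $x$ of the $R_{i_0}$-net, and powers of two $p,q$ not exceeding the number of atoms. A \emph{bundle} is a set of $q$ points of the $R_i$-net, each owning at least $p$ atoms of $\mathcal A$, such that for some point $y$ of that net every member $z$ satisfies
\begin{equation}\label{eq:bundle}
|\In(z)\setminus(\Out(x)\cup\Out(y))|\le n/(2^iq).
\end{equation}
The \emph{star} with these parameters is a maximal family of disjoint bundles, chosen greedily by a fixed rule. A star with $\beta$ bundles is \emph{$\varepsilon_0$-profitable} if
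\begin{equation}\label{eq:profit}
(\beta+2^{D(i-i_0)})(r/2^i)^m\le r^{-\varepsilon_0}\beta qp.
\end{equation}
\end{mydef}

\begin{thm}[Structure theorem]\label{thm:structure}
Fix $d\ge4$ with $d\neq5$, $\gamma$, and the precision of the input. There is an $\varepsilon_0>0$ such that, for all large $n$, every set of at least $r^{m-\varepsilon_0}$ atoms has an $\varepsilon_0$-profitable star.
\end{thm}

\subsection{Runtime analysis}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We run Lemma~\ref{lem:ties} and also the following algorithm. Start with all atoms in $\mathcal A$. While $|\mathcal A|\ge r^{m-\varepsilon_0}$, try all parameters to find a profitable star, and delete the atoms owned by members of its bundles. This takes $\tilde O(nr^{O(1)})\le n^{3/2}$ time if $\gamma$ is small.

Apply Lemma~\ref{lem:share} to each star with $S=\Out(x)$. For a bundle, let $Z$ be the convex hull of the balls $M_{R_i}(z,\frac1{20})$, and let $T=\bigcup_z\In(z)\setminus S$. The polytope $Z$ has $r^{O(1)}\le n/r$ facets. By \eqref{eq:good} and \eqref{eq:bundle}, we may take $N=\tilde O(n/2^i)$ and $\Lambda=2^{i-i_0}$. By \eqref{eq:profit}, the cost per deleted atom is $r^{-\varepsilon_0}(n/r)^mK^{O(1)}$. Treat each remaining atom as a bundle of its own with $S=\emptyset$, at cost $(n/r)^mK^{O(1)}$. There are $\tilde O(r^m)$ atoms, so the total is $n^mr^{-\varepsilon_0}K^{O(1)}$.

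With probability at least $1-3Kr/n$, every $R_i$ is positive at $x^*$. Then $x^*$ is within $2\lambda$ of an atom and within $3\lambda$ of each of that atom's owners. So it is interior to one of the polytopes searched.

Choose $\alpha$ so that $K^{O(1)}\le r^{\varepsilon_0/2}$. Then choose $\eta$ so that Lemma~\ref{lem:ties} takes $O(n^{m-\alpha/2})$ time, and take $\varepsilon$ small enough. Repeating $O(\log n)$ times gives high probability.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{col:hull}]
We may assume that the hull is full-dimensional and that the centroid is the origin. For each point $p$, create a protected and an unprotected copy of $1-p\cdot x$. Let $k=d+1$, require all $k$ chosen functions to be protected, and let $\Omega$ be a large cube containing the polar polytope. Shallow Search is feasible exactly when some $x$ makes all functions non-negative and $d+1$ protected ones zero.
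\end{proof}

\section{The structure of nearly extremal levels}\label{sec:structure}
Suppose that Theorem~\ref{thm:structure} fails. For every integer $j$, there is then an instance with $n\ge j$ and a set $\mathcal A$ of at least $r^{m-1/j}$ atoms with no $(1/j)$-profitable star. We pass to a limit in which only exponents matter, and derive a contradiction there.

\subsection{The limit instance}
Place each instance in a fixed transitive set that contains the reals and is closed under power sets. Equip this set with membership, a well-ordering, and a constant naming the instance and all data constructed above. Take a non-principal ultraproduct. Unless stated otherwise, exponents below are ordinary real numbers.

For an internal set $E$, let $\sz(E)$ be the standard part of $\log_r|E|$. For a tuple $a$ and a countable parameter set $\Gamma$, the \emph{coarse dimension} is
\[
\delta(a/\Gamma)=\inf\{\sz(E):a\in E,\ E\text{ definable over }\Gamma\}.
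\]
It behaves like conditional entropy measured in units of $\log r$. A \emph{conjugate} of $a$ over $\Gamma$ is a tuple satisfying the same formulas over $\Gamma$. We use the following standard facts for finite dimensions; see~\cite{hrushovski} and~\cite[Section~2]{bb}. They apply because cardinality is definable in our language.
\begin{itemize}
\item \textbf{Additivity.} $\delta(a,b/\Gamma)=\delta(b/\Gamma)+\delta(a/\Gamma,b)$, and $\delta$ is invariant under conjugation.
\item \textbf{Existence.} A non-empty set $E$ definable over $\Gamma$ contains an $a$ with $\delta(a/\Gamma)=\sz(E)$. For any $a$ and $b$, some conjugate $a'$ of $a$ over $\Gamma$ is \emph{independent} of $b$ over $\Gamma$, meaning that $\delta(a'/\Gamma,b)=\delta(a'/\Gamma)$. Independence is symmetric.
\item \textbf{Saturation.} A countable cover of an internal set by internal sets has a finite subcover. A conjugate of $a$ extends to a conjugate of $(a,b)$.
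\end{itemize}
We say that $\Gamma$ \emph{determines} $a$ if $\delta(a/\Gamma)=0$. Adding such an $a$ to $\Gamma$ changes no dimension. Powers of two between $r^{-O(1)}$ and $r^{O(1)}$ have dimension zero, so we round all thresholds to powers of two and use them freely as parameters. The well-ordering makes arbitrary choices definable.

Choose $v\in\mathcal A$ with $\delta(v)=m$, and put $\nu=\sz(H)=1/\gamma$. For a \emph{level} $s\in[0,1]$, write $R^s=R_{\lfloor s\log_2r\rfloor}$ and $M^s=M_{R^s}$. Let $X_s$ be the $R^s$-owner of $v$.

Lemmas~\ref{lem:cover} and~\ref{lem:count}, with \eqref{eq:good}, give $\delta(X_s)\le ms$ and $\delta(v/X_s)\le m(1-s)$. Both must be equalities. Moreover, $X_{s'}$ determines $X_s$ for $s\le s'$, and hence
\[
\delta(X_{s'}/X_s)=m(s'-s).
\]
In particular, $\delta(a/\Gamma,X_s)$ is continuous in $s$.

\subsection{Free tuples}
A function $h\in H$ \emph{touches at level $u$} if it is non-positive somewhere on $M^u(v,\mu)$, for some $\mu$ with standard part at most $\frac1{10}$. It then touches at every level $s\le u$ and belongs to $\Out(X_s)$. Thus $\delta(h/X_s)\le\nu-s$.

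\begin{mydef}
A tuple $A$ of functions is \emph{free to depth $u$} if its members touch at level $u$ and $\delta(A/X_s)=|A|(\nu-s)$ for all $s\in[0,u]$.
\end{mydef}

Subtuples of free tuples are free. By additivity, a free tuple satisfies
\begin{equation}\label{eq:rate}
\delta(X_{s'}/A,X_s)=(m-|A|)(s'-s)\qquad(0\le s\le s'\le u).
\end{equation}

Fix a rational $u\in(0,\frac12]$ and let $u'=u/(100m^2(d+1))$. Consider the balls $M^{u'}(x,\mu)$, where $x$ is in the $R^{u'}$-net and $\mu\le\frac12$ is a multiple of $\lambda$. The \emph{pattern} $h^\sharp$ of a function records its signs at all their vertices. Its \emph{class} is the set of functions in $H$ with the same pattern. There are $\tilde O(r^{2mu'})$ vertices, so $\delta(h^\sharp)\le2m(d+1)u'$. Hence $\delta(A^\sharp)\le u/50$ whenever $|A|\le m$. If $h$ touches at level $u'$, so does its whole class.

The next lemma shows that a list which $A$ predicts unusually well at one level remains predictable at later levels.

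\begin{lem}\label{lem:shift}
Let $A$ be free to depth $u$, with $|A|<m$. Let $s\le u'$ and $0<\epsilon<\zeta\le u/8$. Let $J\subseteq H$ be definable over $(A^\sharp,X_s)$, with $\sz(J)\le\nu-s-\zeta$. For every $\omega\in[u/4,u/2]$, there is a set $J'$ with $\sz(J')\le\nu-\omega+\epsilon$ that contains all members of $J$ touching at level $\omega$. The set $J'$ is determined by $(A,X_{\omega-\zeta})$, and also by $(A^\sharp,X_\omega)$.
\end{lem}
\begin{proof}
Put $\Gamma=(A^\sharp,X_s)$ and $\rho=\omega-\zeta-s>0$. Let $E_j\subseteq\Out(X_s)$ be the class of the $j$th member $a_j$ of $A$, and write $\sz(E_j)=\nu-s-\kappa_j$. Freeness gives $\kappa_j\le\delta(a_j^\sharp)\le u/50$. Counting the classes of this size inside $\Out(X_s)$ gives $\delta(a_j^\sharp/X_s)\le\kappa_j$. Therefore
\begin{equation}\label{eq:classes}
\delta(A/\Gamma)\ge\sum_j\sz(E_j).
\end{equation}

Sample $N_0\subseteq J$ at rate $r^{\omega-\epsilon}/n$, and $N_j\subseteq E_j$ at rate $r^{\omega-\zeta+\kappa_j}/n$. With high probability, each sample has $\sz\le\rho$ and satisfies the sampling bound of Section~2. Call an atom \emph{bad} if $N_0$ meets the list $\Out$ of its level-$\omega$ owner, or if some $N_j$ with $j\ge1$ meets that of its level-$u$ owner. A given atom is bad with probability $\tilde O(r^{-\epsilon})$.

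Take a $\Gamma$-definable set of atoms that contains $v$ and has $\sz<\delta(v/\Gamma)+\epsilon/2$. By Markov's inequality, we can fix samples, determined by $\Gamma$, for which only a $\tilde O(r^{-\epsilon})$ fraction of this set is bad. The bad part has $\sz<\delta(v/\Gamma)$, so $v$ is not bad.

Let $R^*=R^{\omega-\zeta}\cup N_0\cup N_1\cup\cdots$, and let $Y$ be the $R^*$-owner of $v$. Lemma~\ref{lem:count}(b) gives $\delta(Y/\Gamma)\le m\rho$. All of $R^*$ is positive on $M^u(v,\frac25)$, so $\|\cdot\|_{R^*,v}\le\frac52\|\cdot\|_{R^u,v}$. Since $a_j$ touches at level $u$, it lies in $\Out(Y)$. The sampling bound at the vertices of $Q_{R^*}(Y)$ now gives $\delta(a_j/\Gamma,Y)\le\sz(E_j)-\rho$. By \eqref{eq:classes}, additivity and \eqref{eq:rate},
\[
\delta(Y/A,X_s)\le(m-|A|)\rho=\delta(X_{\omega-\zeta}/A,X_s).
\]
But $Y$ determines $X_{\omega-\zeta}$. It follows that $(A,X_{\omega-\zeta})$ determines $Y$.

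Let $Y_0$ be the owner of $v$ for $R^{\omega-\zeta}\cup N_0$, and put $J'=J\cap\Out(Y_0)$. The size bound is the sampling bound for $N_0$. The containment follows from the same norm comparison at level $\omega$. Finally, $Y$ determines $Y_0$. So does $(\Gamma,X_\omega)$, by Lemma~\ref{lem:count}, because $N_0$ avoids $\Out(X_\omega)$.
\end{proof}

We now use the absence of profitable stars.

\begin{lem}\label{lem:extend}
Let $\mathcal N$ be a finite tuple of functions touching at level $u$. Let $A,B$ be subtuples, free to depth $u$, with $|A|,|B|<m$. We can replace the members of $\mathcal N$ and add a function $h$ so that $(A,h)$, $(B,h)$, and all subtuples previously free to depth $u$ are free to depth $u'$.
\end{lem}
\begin{proof}
Let $\Theta$ be the set of functions non-positive somewhere on $M^{u'}(v,\frac1{10})$. Suppose first that some $h\in\Theta$ satisfies
\begin{equation}\label{eq:new}
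\delta(h/A^\sharp,X_s)=\delta(h/B^\sharp,X_s)=\nu-s\qquad\text{for all }s\le u'.
\end{equation}
Replace each member of $(\mathcal N,h)$ by a member of its class that has full dimension over $X_{u'}$, all the patterns, and the previous replacements. The new functions touch at level $u'$. For $s\le u'$, a subtuple $F$ becomes a tuple $F'$ with
\[
\delta(F'/X_s)=\delta(F^\sharp/X_s)+\sum_{f\in F}\sz(\text{class of }f)\ge\delta(F/X_s).
\]
The same formula gives $\delta(A',h'/X_s)\ge\delta(A/X_s)+\delta(h/A^\sharp,X_s)$, and likewise for $B$. This proves the lemma in this case.

Now suppose that no $h\in\Theta$ satisfies \eqref{eq:new}. We will find a profitable star. By continuity, each $h$ fails at a rational $s$. By saturation, $\Theta$ is covered by finitely many sets $J$, each definable over $(A^\sharp,X_s)$ or $(B^\sharp,X_s)$ for its own $s\le u'$, with $\sz(J)\le\nu-s-\zeta$. Here $\zeta\in(0,u/8]$ is common to all of them. Choose $0<\epsilon\ll\sigma\ll\zeta$.

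The function $\omega\mapsto\delta(A^\sharp/B,X_\omega)$ is non-increasing, with values in $[0,u/50]$. So it drops by at most $\sigma/2$ on some interval $[\omega,\omega+\sigma]\subseteq[u/4,u/2]$. Put $z=X_{\omega+\sigma}$. By \eqref{eq:rate} and additivity,
\begin{equation}\label{eq:z}
\delta(z/B,X_\omega,A^\sharp)\ge\sigma/2.
\end{equation}
Apply Lemma~\ref{lem:shift} to the sets $J$ belonging to $A$ with parameters $(\omega,\zeta)$, and to those belonging to $B$ with $(\omega+\sigma,\sigma)$. Taking unions gives
\[
\In(z)\subseteq S'\cup T',\qquad\sz(S')\le\nu-\omega+\epsilon,\qquad\sz(T')\le\nu-\omega-\sigma+\epsilon.
\]
The set $S'$ is determined both by $(A,X_{\omega-\zeta})$ and by $(A^\sharp,X_\omega)$. The set $T'$ is determined by $(B,X_\omega)$.

Each list $\Out(\cdot)$ is a union of $O(1)$ halfspace ranges, so these lists have bounded VC-dimension. By Haussler's packing theorem~\cite{haussler}, their traces on a set $E$ can all be approximated, within symmetric difference $\xi|E|$, by $O(1+\xi^{-c})$ of the traces, where $c=c(d)$. Apply this to $S'$ at level $\omega$ and to $T'$ at level $\omega+\sigma$. We obtain net points $x$ and $y$ at these levels with
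\[
|(S'\cap\Out(X_\omega))\setminus\Out(x)|\le nr^{-\omega-2\sigma},\qquad
|(T'\cap\Out(z))\setminus\Out(y)|\le nr^{-\omega-\sigma-2\epsilon}.
\]
Moreover, $\delta(x/S')\le3c\sigma$, $\delta(x/S',X_\omega)=0$, and $\delta(y/T')\le3c\epsilon$. Equations \eqref{eq:rate} and \eqref{eq:z} then give
\[
\delta(z/x)\ge\delta(X_\omega/A,X_{\omega-\zeta},x)\ge\zeta-3c\sigma,\qquad
\delta(z/x,y)\ge\sigma/2-3c\epsilon>\epsilon.
\]

Consider the star with center $x$, levels $\omega$ and $\omega+\sigma$, and parameters $q=r^\epsilon$ and $p=r^{m(1-\omega-\sigma)-\epsilon/2}$. The point $z$ owns at least $p$ atoms of $\mathcal A$, because $\delta(v/z)=m(1-\omega-\sigma)$. It satisfies \eqref{eq:bundle}, because $\In(z)\subseteq\Out(X_\omega)\cap\Out(z)$.

If the star did not use $z$, then $\delta(z/x,y)>\epsilon$ would supply more than $q$ unused points with these two properties. This contradicts maximality. So the star uses $z$, and its $\beta q$ points form a set with $\sz\ge\delta(z/x)\ge\zeta-3c\sigma$. Up to subpolynomial factors,
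\[
\frac{(\beta+r^{D\sigma})\,r^{m(1-\omega-\sigma)}}{\beta qp}\le r^{\epsilon/2}\big(r^{-\epsilon}+r^{(D+3c)\sigma-\zeta}\big).
\]
The star is therefore $(\epsilon/4)$-profitable, contrary to the choice of the instances.
\end{proof}

Starting from the empty tuple, apply Lemma~\ref{lem:extend} repeatedly to obtain a free tuple $(a_1,\dots,a_m)$.

If $m=2$, add $h$ so that $(a_1,h)$ and $(a_2,h)$ are free.

If $m\ge3$, write $a,b,c$ for $a_1,a_2,a_3$, and let $E=(a_4,\dots,a_m)$. Add $h$ using the subtuples $(a,c,E)$ and $(b,c,E)$. Then add $g$ using $(a,b,E)$ and $(c,h,E)$. Together with $E$, each of the triples
\begin{equation}\label{eq:triples}
abc,\quad abg,\quad cha,\quad chb,\quad chg
\end{equation}
is now free.

Let $\mathcal N$ be the final tuple, and from now on let $u>0$ be the final depth.

\subsection{Tangent directions}
The standard part of $-\log_r\operatorname{vol}M^s(v,1)$ is non-decreasing in $s$, and it is finite because the input is short. It is therefore differentiable at some $t\in(0,u)$. A symmetric convex body that fills a fraction $\xi$ of a concentric one contains an $\Omega(\xi)$-scaled copy of it. So there is a real $L$ such that
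\begin{equation}\label{eq:lip}
M^t(v,r^{-Ls})\subseteq M^{t+s}(v,\tfrac1{10})\qquad\text{for all small }s>0.
\end{equation}

All parameter sets now contain $X_t$, and all conjugates are over $X_t$. Choose affine coordinates, definable from $X_t$, in which $M^t(X_t,1)$ is centered at the origin and is round up to a constant factor. Identify a point $y$ with $(y,1)$. Scale each function so that its largest coefficient has absolute value one.

A number is \emph{bounded} if its absolute value is at most $r^\theta$ for every $\theta>0$. It is \emph{negligible} if its absolute value is at most $r^{-\theta}$ for some $\theta>0$. The bounded numbers modulo the negligible ones form an ordered field $\mathbb F$. Bars denote residues in $\mathbb F$. A \emph{lift} of a subspace of $\mathbb F^{d+1}$ is the span of bounded vectors whose residues form a basis of it.

Call $h\in H$ \emph{generic over $\Gamma$} if $\delta(h/\Gamma)=\nu-t$, and \emph{generic} if it is generic over $X_t$.

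\begin{lem}\label{lem:signs}
There is a $\theta_0>0$ for which the following hold.
\begin{enumerate}
\item[(a)] If $h$ is generic and $y\in P_{R^u}$ is bounded, then $h(y)\ge-r^{-\theta_0}$.
\item[(b)] Every $h\in\mathcal N$ has $|h(v)|\le r^{-\theta_0}$.
\item[(c)] For every $\theta>0$ there is an $s>0$ such that, if $v'$ is a conjugate of $v$ and $h\in H$ has $|h(v')|\le r^{-\theta}$, then $\delta(h/X_t,v')\le\nu-t-s$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Take a grid of mesh $r^{-\theta}$ with $\theta=(u-t)/(2d)$. Let $y'$ be the first point of $P_{R^u}$ in the grid cube of $y$. If $h(y')\le0$, then $\delta(h/X_t)\le d\theta+\nu-u<\nu-t$. So $h(y')>0$, and $\theta_0=\theta/2$ works.

(b) Choose $y\in M^u(v,\frac15)$ with $h(y)\le0$. Apply (a) to $v$ and to $4y-3v$.

(c) The function $h$ vanishes within Euclidean distance $O(r^{-\theta})$ of $v'$. By \eqref{eq:lip}, for small $s$ it belongs to the list $\Out$ of the level-$(t+s)$ owner of $v'$.
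\end{proof}

Suppose $(F,f)$ is a free subtuple of $\mathcal N$. Take a conjugate $v'$ of $v$ over $F$ that is independent of $f$. Lemma~\ref{lem:signs} gives
\begin{equation}\label{eq:separate}
\bar h(\bar v')=0\ \text{ for }h\in F,\qquad \bar f(\bar v')>0,\qquad \bar h(\bar v')\ge0\ \text{ for all }h\in\mathcal N.
\end{equation}

Let $G(\Gamma)\subseteq\mathbb F^{d+1}$ be the span of the residues of all conjugates of $v$ over $\Gamma$. It plays the role of a face through $v$.

\begin{lem}\label{lem:face}
The space $G(\Gamma)$ has a basis of residues of independent conjugates of $v$ over $\Gamma$. It has a lift determined by $\Gamma$.
\end{lem}
\begin{proof}
Take a longest sequence $\mathbf v$ of independent conjugates with linearly independent residues. By maximality, the residue of any conjugate independent of $\mathbf v$ lies in the span of $\bar{\mathbf v}$. Given an arbitrary conjugate $v'$, take a conjugate $\mathbf v'$ of $\mathbf v$ independent of $(\mathbf v,v')$. Then $\bar{\mathbf v}$ and $\bar{\mathbf v}'$ have the same span, and it contains $\bar v'$. So this span is $G(\Gamma)$.

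The orthogonal projections onto the spans of $\mathbf v$ and $\mathbf v'$ agree up to some $r^{-\theta}$. Round the first matrix to mesh $r^{-\theta}$. The result is determined by each of two independent tuples, and hence by $\Gamma$. Suitable columns of it span a lift.
\end{proof}

For $\Sigma\subseteq[m]$, extend $(X_t,(a_i)_{i\in\Sigma})$ by finitely many parameters that it determines, so as to minimize $\dim G$. Also add a lift of this $G$. Call the resulting parameter set $\Gamma_\Sigma$, and put $G_\Sigma=G(\Gamma_\Sigma)$.

By minimality, adding further determined parameters leaves $G_\Sigma$ unchanged. It follows that $G_{\Sigma'}\subseteq G_\Sigma$ when $\Sigma\subseteq\Sigma'$. For $i\notin\Sigma$, the function $a_i$ is generic over $\Gamma_\Sigma$. As in \eqref{eq:separate}, $\bar a_i$ vanishes on $G_{\Sigma\cup\{i\}}$ but not on $G_\Sigma$.

The next lemma says that a face which moves with a generic function cannot be a sharp corner.

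\begin{lem}\label{lem:corner}
The following configuration does not exist.
\begin{itemize}
\item Subspaces $W,W_1,\dots,W_p$ have lifts in $\Gamma$, where $p\ge1$, and $h$ is generic over $\Gamma$.
\item Conjugates $v_1,\dots,v_p$ of $v$ have linearly independent residues, with $\bar v_i\in W\cap W_i$ and $\bar h(\bar v_i)=0$.
\item Bounded linear forms $g_1,\dots,g_q$ have residues that restrict to a basis of the forms on $W$ vanishing at all $\bar v_i$.
\item On each $W_i$, each $\bar g_j$ equals a non-negative combination of residues of generic functions.
\end{itemize}
\end{lem}
\begin{proof}
On $W$, the form $\bar h$ is a linear combination of the $\bar g_j$. Lift this identity and the finitely many residue relations above. They all hold with error at most $r^{-\theta_1}$, for some rational $\theta_1\in(0,\theta_0)$. Write $e$ for any quantity that is $r^{-\theta_1}$ times a bounded number.

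For a small $\theta>0$, let $\pi$ be the rounding of all coordinates of the $v_i$ and $g_j$ to mesh $r^{-\theta}$. Then $\delta(\pi)=O(\theta)$. Take a conjugate $(v_i',g_j')$ of the configuration over $(\Gamma,\pi)$, with $v_1'$ independent of $h$. It has the same residues and the same error bounds. By the last hypothesis and Lemma~\ref{lem:signs}(a),
\begin{equation}\label{eq:cross}
g_j(v_i')\ge-|e|,\qquad g_j'(v_i)\ge-|e|.
\end{equation}

Choose bounded vectors $y_1,\dots,y_q$ in the lift of $W$ that are dual to $g_1,\dots,g_q$. Then
\[
v_i'=v_i+\sum_{i'}\xi_{ii'}v_{i'}+\sum_jg_j(v_i')\,y_j+e,
\]
where the $\xi_{ii'}$ are negligible. Sum over $i$ and apply $g'=\sum_jg_j'$:
\[
e=\sum_{i'}\Big(1+\sum_i\xi_{ii'}\Big)g'(v_{i'})+\sum_{i,j}g_j(v_i')\,g'(y_j).
\]
Each $g'(y_j)$ is negligibly close to one. By \eqref{eq:cross}, no term on the right is below $-|e|$, so every term is of size $e$. Thus $g_j(v_1')=e$ for all $j$, and $|h(v_1')|\le r^{-\theta_1/2}$.

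Lemma~\ref{lem:signs}(c) gives $\delta(h/X_t,v_1')\le\nu-t-s$, where $s>0$ does not depend on $\theta$. On the other hand, independence gives $\delta(h/X_t,v_1')\ge\delta(h/\Gamma,\pi)\ge\nu-t-O(\theta)$. For small $\theta$ this is a contradiction.
\end{proof}

\begin{lem}\label{lem:rank}
The residues of $\mathcal N$ span at most $d-m$ dimensions.
\end{lem}
\begin{proof}
For $i\notin\Sigma$, the space $G_{\Sigma\cup\{i\}}$ has codimension at least two in $G_\Sigma$. Otherwise Lemma~\ref{lem:corner} is violated with $\Gamma=\Gamma_\Sigma$, all subspaces equal to $G_\Sigma$, and $g_1=h=a_i$.

Fix $i$ and put $\Sigma=[m]\setminus\{i\}$. Then $\dim G_\Sigma\le d+1-2(m-1)\le4$. Let $\Phi$ be the span of the restrictions of $\bar{\mathcal N}$ to $G_\Sigma$. These forms vanish at $\bar v$. They cannot span all forms vanishing at $\bar v$, by Lemma~\ref{lem:corner} with $p=1$, $v_1=v$, $h=a_i$, and the $g_j$ taken from $\mathcal N$. Hence $\dim\Phi\le2$.

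We claim that some $t_i\in G_\Sigma\setminus G_{\{i\}}$ is annihilated by $\bar{\mathcal N}$. Suppose not, and let $\Psi$ be the space of forms vanishing on $G_{\{i\}}$. Then restriction to $G_\Sigma$ maps $\Psi$ into $\Phi$. The image contains the non-zero restriction of $\bar a_i$, so it is either the line through that restriction or all of $\Phi$. In both cases, a non-empty open subset of $\Psi$ restricts to non-negative combinations of $\bar{\mathcal N}$.

Choose a basis $\bar g_1,\dots,\bar g_q$ of $\Psi$ in this open set. Rationals with bounded numerator and denominator have dimension zero, and their residues are dense in $\mathbb F$. We may therefore take $\mathbf g=(g_1,\dots,g_q)$ to be determined by $\Gamma_{\{i\}}$.

By Lemma~\ref{lem:face} and minimality, there are independent conjugates $v_1,\dots,v_p$ of $v$ over $(\Gamma_{\{i\}},\mathbf g)$ whose residues form a basis of $G_{\{i\}}$. Extend them to independent conjugates $(v_j,\Gamma_j)$ of $(v,\Gamma_\Sigma)$. By freeness, each $\Gamma_j$ is independent of $a_i$ over $X_t$. So
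\[
\delta(\Gamma_1,\dots,\Gamma_p/X_t,a_i)=\sum_j\delta(\Gamma_j/X_t)\ge\delta(\Gamma_1,\dots,\Gamma_p/X_t).
\]
Thus $a_i$ is generic over $\Gamma=\bigcup_j\Gamma_j$. Let $W=\mathbb F^{d+1}$, and let $W_j$ be the copy of $G_\Sigma$ whose lift is in $\Gamma_j$. With $h=a_i$, this is the configuration excluded by Lemma~\ref{lem:corner}. The claim follows.

The space $G_{\{i\}}$ contains $\bar v$ and every $t_j$ with $j\ne i$, but not $t_i$. So $\bar v,t_1,\dots,t_m$ are linearly independent in $\mathbb F^{d+1}$. All of them are annihilated by $\bar{\mathcal N}$.
\end{proof}

\subsection{The contradiction}
\begin{proof}[Proof of Theorem~\ref{thm:structure}]
We show that the residues of $\mathcal N$ are linearly independent. Put $E=\emptyset$ if $m=2$. By \eqref{eq:separate}, $\bar E$ is independent. A non-trivial relation would therefore have the form
\[
\sum_{f\in U}\mu_f\bar f-\sum_{f\in U'}\mu_f\bar f\in\operatorname{span}\bar E,\qquad\mu_f>0,
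\]
where $U,U'\subseteq\mathcal N\setminus E$ are disjoint, $|U|\le|U'|$, and $U'\ne\emptyset$. By \eqref{eq:separate}, no tuple consisting of $E$, one side, and one member of the other side can be free.

Every pair in $\mathcal N\setminus E$ is free together with $E$, so $|U|\ge2$. This is impossible when $m=2$. For $m\ge3$ it forces $|U|=2$. Every pair lies in a triple of \eqref{eq:triples}, and the third member $f$ of a triple containing $U$ cannot belong to $U'$. Hence $|U'|=2$. Moreover, $U\cup\{f\}$ and $U'\cup\{f\}$ are the only listed triples containing $U$ and $U'$, respectively.

These two triples meet only in $f$, so one contains $ab$ and the other contains $ch$. Since $f$ misses one of these pairs, $ab$ or $ch$ is a side. But each of them lies in at least two listed triples, a contradiction.

Thus $\bar{\mathcal N}$ spans three dimensions if $d=4$, and $m+2$ dimensions if $d\ge6$. In both cases this exceeds $d-m$, contradicting Lemma~\ref{lem:rank}.
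\end{proof}

\begin{rmk}
For $d=5$ we obtain three independent forms, and Lemma~\ref{lem:rank} allows three. A familiar construction explains this. The square of an affine function of $(x,y)$ is affine in the five monomials $x,y,x^2,xy,y^2$. So an arbitrary arrangement of lines in the plane lifts to a family of supporting hyperplanes in $\mathbb R^5$, and there is no reason to expect a product structure.
\end{rmk}

\section{Conclusion}
For small $k$ and a constant number of groups, a best fair scoring function can be found polynomially faster than the top-$k$ subsets can be listed in the worst case, in every dimension $d\ge4$ except possibly $d=5$. The result is asymptotic, and we make no claim of a practical speed-up. Our proof gives no value for $\varepsilon$, and it uses bounded precision in Lemma~\ref{lem:cover} and in \eqref{eq:lip}. An explicit saving, an algorithm for arbitrary real inputs, and the five-dimensional case remain open.

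\begin{thebibliography}{99}
\bibitem{am} A. Abdelkader and D. M. Mount. Economical Delone sets for approximating convex bodies. \emph{SWAT}, 2018.
\bibitem{av} J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
\bibitem{ak} R. D. Anderson and V. L. Klee. Convex functions and upper semi-continuous collections. \emph{Duke Math. J.} 19, 1952.
\bibitem{asudeh} A. Asudeh, H. V. Jagadish, J. Stoyanovich, and G. Das. Designing fair ranking schemes. \emph{SIGMOD}, 2019.
\bibitem{bb} M. Bays and E. Breuillard. Projective geometries arising from Elekes--Szab\'o problems. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 54, 2021.
\bibitem{cai25} G. Cai. Finding a fair scoring function for top-$k$ selection: From hardness to practice. arXiv:2503.11575, 2025.
\bibitem{cai26} G. Cai. Generalizing fair top-$k$ selection: An integrative approach. arXiv:2603.04689, 2026.
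\bibitem{chazelle} B. Chazelle. An optimal convex hull algorithm in any fixed dimension. \emph{Discrete Comput. Geom.} 10, 1993.
\bibitem{cs} K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.} 4, 1989.
\bibitem{dl} D. Dobkin and R. J. Lipton. Multidimensional searching problems. \emph{SIAM J. Comput.} 5, 1976.
\bibitem{erickson} J. Erickson. New lower bounds for convex hull problems in odd dimensions. \emph{SIAM J. Comput.} 28, 1999.
\bibitem{haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A} 69, 1995.
\bibitem{hrushovski} E. Hrushovski. On pseudo-finite dimensions. \emph{Notre Dame J. Form. Log.} 54, 2013.
\bibitem{liu} H. Liu, R. C.-W. Wong, Z. Zhang, M. Xie, and B. Tang. Fair top-$k$ query on alpha-fairness. \emph{ICDE}, 2024.
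\bibitem{matousek} J. Matou\v{s}ek. Reporting points in halfspaces. \emph{Comput. Geom.} 2, 1992.
\bibitem{mcmullen} P. McMullen. The maximum numbers of faces of a convex polytope. \emph{Mathematika} 17, 1970.
\end{thebibliography}

\end{document}
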